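# The Value of Adaptivity on a Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shamir and Tishby proposed two ways to spend a budget of similarity queries: sample the entries uniformly, or choose them adaptively. We determine how much adaptivity can be worth when the task is to approximate a bounded matrix, its Laplacian, or any other linear image of it, in an arbitrary norm. If $b$ adaptive queries achieve worst-case error $\epsilon$, then for every integer $r\ge1$, $O(rb^{1+1/r})$ non-adaptive queries achieve error $O(r\epsilon)$. Moreover, $3b$ non-adaptive queries achieve error $O(\epsilon\log^{3/2}b)$. The constants depend neither on the norm nor on the size of the matrix. If the norm is invariant under relabeling the data objects, the queries can be uniformly random. The tradeoff is tight: when the non-adaptive budget is $R$ times larger, with $\log^2b\le R\le b$, the largest possible ratio of errors is $\Theta(\log b/\log R)$.

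## 1 Introduction

Spectral clustering starts from an $n\times n$ similarity matrix whose entries may be expensive to measure. Shamir and Tishby [19] studied the case where only $b$ of them can be queried. Their first algorithm samples entries uniformly, and is analyzed by bounding the norm of the error in the Laplacian. Their second uses earlier answers to choose the next entry. It did better in experiments, but had no better guarantee. They observed that for well-clustered data there is little room for improvement, since uniform sampling already needs only $\tilde O(n)$ queries.

This observation concerns one norm at one level of accuracy. In other norms, one might hope to gain a great deal by following up on surprising entries, or by reading whole rows or submatrices. To rule this out, one usually computes the optimal error for the norm at hand and proves a matching adaptive lower bound.

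We show that a single theorem covers all norms and all budgets. Any adaptive algorithm can be replaced, at a logarithmic cost, by one that reads a fixed set of entries and an i.i.d. sample from a fixed distribution (Thm. 1). If the norm does not depend on how the objects are numbered, the uniform sample of [19] is enough. Thus one sampling scheme is nearly optimal for the spectral norm, the cut norm, and every Schatten, Ky Fan and $\ell_p\to\ell_q$ norm, of either the matrix or its Laplacian. Only the post-processing changes. We also show that the logarithmic cost is real, by constructing a seminorm for which two rounds of queries attain the largest gain that Thm. 1 permits (Thm. 2).

### 1.1 Related Work

Fetaya, Shamir and Ullman [5] extended [19] to cut and spectral approximation of graphs, and considered further adaptive strategies. Lower bounds against adaptive algorithms are known for particular tasks on bounded matrices; a recent example is the top eigenvector [16]. Two general reductions to non-adaptive sampling are classical. For functions invariant under *all* permutations of the entries, uniform sampling is optimal [3], but matrix norms rarely have this much symmetry. For testing graph properties, adaptivity can be removed by squaring the budget [7], which says nothing once $b\ge n$.

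The closest line of work is the *adaption problem* of information-based complexity. For deterministic algorithms, adaptivity improves the error of a linear problem on a symmetric convex set by a factor of at most two [6]. Novak [17] asked about randomized algorithms. Heinrich [8] showed that with entry queries the factor can be $b^{1/8}$, up to logarithms, on an $L_p$ ball with $2<p<\infty$. For arbitrary linear measurements, larger polynomial gaps appear in [11, 12]. Krieg, Novak and Ullrich [10] give polynomial upper bounds in that model, and single out entry queries (function values) as a main open direction. Bounded similarities are the case $p=\infty$ with entry queries. There we show that no linear problem has a polynomial gap, and we find the sharp tradeoff. For the different task of maximizing a linear function, see [14].

We borrow several ideas. Our estimator is a polyhedral estimate in the sense of Juditsky and Nemirovski [9]. Its splitting of each functional into a small $\ell_1$ part and a remainder is familiar from Bernoulli processes [4], and the treatment of a maximum through couplings goes back to Fernique (see [20]). Hiding one instance among many is the direct-sum method of information complexity [2]. Splitting the divergence of an adaptive experiment over coordinates is standard, as in [1]. Bounding a conditional mean by mutual information follows Russo and Zou [18]. The main new ingredient is a way to superimpose many *overlapping* instances inside one bounded input (Lemma 3), together with the iteration that exploits it (Lemma 5).

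## 2 Setting and Notation

The input is a vector $x\in Q=[-1,1]^m$, and a query reveals one entry $x_e$ exactly. A symmetric similarity matrix $A$, with entries in $[0,1]$ and unit diagonal, corresponds to $m=\binom n2$ and $x_{\{i,j\}}=2a_{i,j}-1$. Any other box of inputs reduces to $Q$ by shifting and rescaling the entries. The Laplacian of $A$ is $L(A)=D-A$, where $D$ is the diagonal matrix of row sums.

We fix an arbitrary seminorm $\|\cdot\|$ on $\mathbb R^m$. This covers any norm of any linear image of $x$. The *error* of a randomized algorithm with output $\hat x\in\mathbb R^m$ is $\sup_{x\in Q}\mathbb E\|\hat x-x\|$. Allowing outputs in a larger normed space changes the optimal error by a factor of at most two, since they can be replaced by a nearest point of the image. We write

- $\mathrm{ad}(b)$ for the infimum of the error over all algorithms making at most $b$ queries;
- $\mathrm{non}(b)$ for the infimum over those whose random query set does not depend on $x$;
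- $\mathrm{unif}(b)$ for the infimum over those which query $\min\{b,m\}$ entries uniformly without replacement.

Clearly $\mathrm{ad}(b)\le\mathrm{non}(b)\le\mathrm{unif}(b)$. The seminorm is *transitive* if it is invariant under a group of permutations that acts transitively on the entries. Relabeling the $n$ objects is such a group.

We use $\circ$ for the entrywise product, $\mathbf 1_S$ for the indicator vector of $S$, and $\sigma$ for a vector of independent uniform signs. For $E\subseteq[m]$, we identify $\mathbb R^E$ with the vectors vanishing outside $E$, and let $Q_E=Q\cap\mathbb R^E$. For a probability vector $w$ on $E$, let $\langle u,v\rangle_w=\sum_e w_eu_ev_e$ and $|u|_w^2=\langle u,u\rangle_w$. Information is measured in nats, and other logarithms are to base 2.

We use three groups of standard facts.

**Contraction.** If $F$ is convex and $|\alpha_j|\le1$, then $\mathbb EF(\sum_j\alpha_j\sigma_jv_j)\le\mathbb EF(\sum_j\sigma_jv_j)$. Indeed, the left side is convex in $\alpha$, and equals the right side at every vertex of the cube.

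**Information** (see [15]). We have $I(h;M)=\mathbb E\,\mathrm{KL}(P_{h|M}\|P_h)$, and $I(h;M)\le\mathbb E\,\mathrm{KL}(P_{M|h}\|\nu)$ for every fixed law $\nu$. The Donsker–Varadhan inequality states that $\mathrm{KL}(P\|P')\ge\mathbb E_Pf-\ln\mathbb E_{P'}\exp(f)$ for bounded $f$. Pinsker's inequality bounds total variation by $\sqrt{\mathrm{KL}/2}$.

**Poisson processes** (see [13, Ch. 3–4]). Let $\Pi$ be a Poisson process with finite intensity measure $\mu$, with points counted with multiplicity. For bounded complex $f$ and nonnegative $F$,

$$\mathbb E\prod_{u\in\Pi}f(u)=\exp\int(f-1)\,d\mu,\qquad \int\mathbb EF(u,\Pi)\,d\mu(u)=\mathbb E\sum_{u\in\Pi}F(u,\Pi\setminus u).\tag{1}$$

The second identity is the Mecke formula, in which $\Pi\setminus u$ removes one copy of $u$.

## 3 Results

We first give a non-adaptive algorithm that competes with every adaptive one. We then give an adaptive algorithm which shows that the comparison is tight.

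### 3.1 Non-Adaptive Algorithm

The algorithm has three parameters: a set $H$ of entries that are always read, a strictly positive probability vector $w$ on $E=[m]\setminus H$, and a sample size $B$.

By taking a net of the dual unit ball, fix a finite set $T=-T\subset\mathbb R^E$ such that

$$\tfrac12\|u\|\le\max_{t\in T}\langle t,u\rangle\le\|u\|\qquad(u\in\mathbb R^E).$$

Instead of estimating $\langle t,x\rangle$ directly, we estimate $\langle\phi_t,x\rangle$, where the vectors $\phi_t\in\mathbb R^E$ are chosen to balance bias and noise. With $e_1,\dots,e_B$ drawn i.i.d. from $w$, define

$$g=\frac2B\sum_{j=1}^B\frac{\sigma_j}{w_{e_j}}\mathbf 1_{e_j},\qquad \Psi_\phi(v)=\max_{t\in T}\big\{\|t-\phi_t\|_1+\langle\phi_t,v\rangle\big\},\qquad \Phi=\min_\phi\mathbb E\Psi_\phi(g).$$

This is a linear program. Its objective is nonnegative by Jensen's inequality, so the minimum is attained. The objective is convex, and since $g$ is symmetric it is unchanged by $\phi_t\mapsto-\phi_{-t}$. Hence some minimizer satisfies $\phi_{-t}=-\phi_t$.

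> **Algorithm 1** Non-Adaptive Algorithm
>
> Input: $H$, $w$, $B$.
>
> 1. Compute a minimizer $\phi$ with $\phi_{-t}=-\phi_t$.
> 2. Query the entries in $H$, and entries $e_1,\dots,e_B$ drawn i.i.d. from $w$.
> 3. Let $\tilde x=\frac1B\sum_j(x_{e_j}/w_{e_j})\mathbf 1_{e_j}$.
> 4. Find $y\in Q_E$ minimizing $\max_{t\in T}|\langle t,y\rangle-\langle\phi_t,\tilde x\rangle|$.
> 5. Return the vector equal to $x$ on $H$ and to $y$ on $E$.

**Theorem 1.** *For every $m$, every seminorm on $\mathbb R^m$, and all positive integers $b,B,r$,*

$$\mathrm{non}(2b+B)\le 10^4\,r\,\max\Big\{1,\sqrt{rb^{1+1/r}/B}\Big\}\,\mathrm{ad}(b).$$

*If the seminorm is transitive, the same bound holds for $\mathrm{unif}(2b+B)$.*

Taking $B=\lceil rb^{1+1/r}\rceil$ gives error $O(r)\cdot\mathrm{ad}(b)$. So for any fixed $\delta>0$, a budget of $O(b^{1+\delta})$ matches every adaptive algorithm up to a constant factor. Taking $B=b$ and $r=\lceil\log 2b\rceil$ gives

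$$\mathrm{non}(3b)\le O(\log^{3/2}2b)\cdot\mathrm{ad}(b).$$

The difficulty is that an adaptive algorithm can find out where an input is large and concentrate its queries there. We prevent this by superimposing the input on many decoys, so that the algorithm must divide its attention among all of them.

The proof has five steps. Lemma 1 bounds the error of Algorithm 1 by the expected norm of a bounded random vector with light tails. Lemma 2 converts an adaptive algorithm into one that works from coin flips. Lemma 3 introduces the decoys, and turns this algorithm into a way of describing any bounded random vector with little information. Lemma 4 extracts the distribution $w$. Lemma 5 applies the description $r$ times, shrinking the vector of Lemma 1 until it is negligible.

A *signal* is a random vector $h$ with values in $Q_E$. Given $w$ and $B$, we call it *tame* if

$$\mathbb E\exp\big(B\langle\theta,h\rangle_w\big)\le\exp\big(4B|\theta|_w^2\big)\qquad\text{whenever }\|\theta\|_\infty\le\tfrac12.\tag{2}$$

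**Lemma 1.** *There is a tame signal $h$ such that the error of Algorithm 1 is at most $4\,\mathbb E\|h\|$.*

*Proof.* The entries in $H$ are recovered exactly, so we may assume $x\in Q_E$. Since $T=-T$ and $\phi_{-t}=-\phi_t$,

$$\max_t|\langle t,x\rangle-\langle\phi_t,\tilde x\rangle|=\max_t\big\{\langle t-\phi_t,x\rangle+\langle\phi_t,x-\tilde x\rangle\big\}\le\Psi_\phi(x-\tilde x).$$

The output $y$ does at least as well as $x$ in step 4. Therefore $\|y-x\|\le2\max_t\langle t,y-x\rangle\le4\Psi_\phi(x-\tilde x)$.

Write $\tilde x=\sum_jX_j$ for the sum in step 3, and let $X'_j$ be independent copies of its terms. Since $\mathbb E\tilde x=x$, convexity and then contraction give

$$\mathbb E\Psi_\phi(x-\tilde x)\le\mathbb E\Psi_\phi\Big(\sum_j\sigma_j(X_j'-X_j)\Big)\le\mathbb E\Psi_\phi\Big(2\sum_j\sigma_jX_j\Big)\le\mathbb E\Psi_\phi(g).$$

So the error is at most $4\Phi$.

For an arbitrary family $\phi$,

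$$\mathbb E\Psi_\phi(g)=\max\ \mathbb E\big[\langle\tau,S\rangle+\langle\phi_\tau,g-S\rangle\big],$$

where the maximum is over conditional laws of $(\tau,S)\in T\times\{\pm1\}^E$ given $g$. These laws form a polytope, as $g$ takes finitely many values. The expression is affine in the law and in $\phi$ separately. By linear programming duality, there is one law for which its infimum over $\phi$ equals $\Phi$. This infimum is finite only if $\mathbb E[g-S\mid\tau]=0$. Thus

$$h:=\mathbb E[S\mid\tau]=\mathbb E[g\mid\tau]$$

is a signal, and $\Phi=\mathbb E\langle\tau,h\rangle\le\mathbb E\|h\|$. Finally, by Jensen's inequality and $\cosh a\le1+a^2$ for $|a|\le1$,

$$\mathbb E\exp(B\langle\theta,h\rangle_w)\le\mathbb E\exp(B\langle\theta,g\rangle_w)=\Big(\sum_ew_e\cosh2\theta_e\Big)^B\le\exp(4B|\theta|_w^2).\qquad\square$$

From now on, fix $r$, a number $\epsilon>\mathrm{ad}(b)$, and an adaptive algorithm $\mathcal A$ with budget $b$ and error at most $\epsilon$, which never repeats a query. Let $\pi_e$ be the probability that it queries $e$ on a uniformly random sign vector, and set

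$$H=\{e:\pi_e>1/2\},\qquad E=[m]\setminus H.$$

Then $|H|\le2b$. If $E$ is empty, the whole input can be read and Thm. 1 is trivial, so assume otherwise. In the transitive case, we let $\mathcal A$ first apply a uniformly random group element to the input, and undo it on the output. Then all $\pi_e$ are equal, so $H$ is empty.

For $y\in Q_E$, *running $\mathcal A$ on coins $y$* means running it on a random input $Y$ which equals 1 on $H$, and whose entries in $E$ are independent signs with means $y_e$. The *view* of the run consists of the internal randomness of $\mathcal A$ and the answers it receives. Let $P_y$ be the law of the view, and $p_e(y)$ the probability that $e$ is queried, so that $\sum_ep_e(y)\le b$. Let $\hat y$ be the output minus $\mathbf 1_H$. It is a function of the view.

**Lemma 2.** *The following hold.*

1. *On coins $y\in Q_E$, we have $\mathbb E\|\hat y-y\|\le5\epsilon$.*
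2. *For $y,y'\in\frac12Q_E$, we have $\mathrm{KL}(P_y\|P_{y'})\le\frac43\sum_ep_e(y)(y_e-y_e')^2$.*
3. *For $u\in\mathbb R^E$, we have $\|u\|\le40\epsilon\max\big\{\|u\|_\infty,\big(\sum_ep_e(0)u_e^2\big)^{1/2}\big\}$.*

*Proof.* Run $\mathcal A$ on a uniform $\sigma\in\{\pm1\}^m$, and let $U$ be the set of unqueried entries. Given the view, the signs in $U$ are uniform. Comparing $\sigma$ with the vector obtained by flipping all of them, the triangle inequality gives $\epsilon\ge\mathbb E\|\mathbf 1_U\circ\sigma\|$. With $\sigma'$ an independent sign vector, Jensen's inequality and contraction yield

$$\epsilon\ge\mathbb E\|\mathbf 1_U\circ\sigma'\|\ge\mathbb E\|(\mathbf 1-\pi)\circ\sigma'\|\ge\tfrac12\mathbb E\|\mathbf 1_E\circ\sigma'\|.$$

If $Y'$ is an independent copy of $Y$, it follows that

$$\mathbb E\|Y-\mathbf 1_H-y\|\le\mathbb E\|\sigma'\circ(Y-Y')\|\le2\,\mathbb E\|\mathbf 1_E\circ\sigma'\|\le4\epsilon.$$

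Adding the error of $\mathcal A$ on $Y$ proves part 1.

By the chain rule, $\mathrm{KL}(P_y\|P_{y'})$ is the sum over $e\in E$ of $p_e(y)$ times the divergence between signs with means $y_e$ and $y'_e$. That divergence is at most the $\chi^2$-divergence $(y_e-y'_e)^2/(1-y_e'^2)$. This proves part 2.

For part 3, rescale a nonzero $u$ so that the maximum equals $1/2$. Then $\mathrm{KL}(P_0\|P_u)\le1/3$, so $P_0$ and $P_u$ are within total variation $1/2$. Integrating $\|u\|\le\|\hat y\|+\|\hat y-u\|$ against $\min\{P_0,P_u\}$ and using part 1 gives $\frac12\|u\|\le10\epsilon$. □

An *encoding* of a signal $h$ is a random element $M$, jointly distributed with $h$, together with a vector $\xi\in Q_E$ determined by $M$, such that

$$\xi\text{ is independent of }h,\qquad\mathbb E\xi=\exp(-1/r)\mathbf 1_E,\qquad\mathbb E\big\|\xi\circ(h-\mathbb E[h\mid M])\big\|\le40\epsilon.\tag{3}$$

In words, $M$ describes $h$ accurately, up to a slight random damping of its entries. Let $J(h)$ be the infimum of $I(h;M)$ over all encodings. It depends only on the law of $h$. The next lemma is the heart of the proof.

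**Lemma 3.** *For any signals $h^1,\dots,h^k$ and positive weights $\alpha_1,\dots,\alpha_k$,*

$$\sum_j\alpha_jJ(h^j)\le\frac23\,rb\,\max_{e\in E}\sum_j\alpha_j\,\mathbb E(h^j_e)^2.$$

*Proof.* If the maximum is zero, all the signals vanish and a constant $M$ suffices. Otherwise, rescale the weights so that the maximum is $1/r$. Let $\mu=\sum_j\alpha_j\,\mathrm{law}(h^j)$ and $v_e=\int u_e^2\,d\mu(u)\le1/r$. We must bound the left side by $2b/3$.

*The decoys.* Adding signals would take us out of the cube, so we multiply complex numbers instead. For $a\in[-1,1]$, let

$$\zeta(a)=1-\frac{a^2}2+\frac{\mathrm i\,a}2.$$

Then

$$|1-\zeta(a)|^2=\frac{a^2+a^4}4\le\frac{3a^2-a^4}4=1-|\zeta(a)|^2,\tag{4}$$

and in particular $|\zeta(a)|\le1$. We apply $\zeta$ to vectors entrywise. Let $\Pi,\Pi'$ be independent Poisson processes on $Q_E$ with intensity $\mu$, and for $e\in E$ put

$$Z_e=\prod_{u\in\Pi}\zeta(u_e)\prod_{u\in\Pi'}\overline{\zeta(u_e)}.$$

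Then $|Z_e|\le1$, the vectors $Z$ and $\bar Z$ have the same law, and Eq. (1) gives $\mathbb EZ_e=\exp(-v_e)$. Define

$$c_e=\exp(v_e-1/r)\in(0,1],\qquad\xi=c\circ\operatorname{Re}Z,\qquad y(z)=\tfrac12\,c\circ\operatorname{Im}z.$$

*The encoding.* Let $h$ be one of the signals, drawn independently of $\Pi$ and $\Pi'$. Run $\mathcal A$ twice, independently given $(h,Z)$, on the coins

$$y^+=y(Z\circ\zeta(h))\qquad\text{and}\qquad y^-=y(\bar Z\circ\zeta(h)).$$

Both lie in $\frac12Q_E$. Let $M$ consist of $Z$ and the two views. The first two conditions in Eq. (3) hold by construction. For the third, note that the nonlinear terms cancel between the two runs:

$$y^++y^-=c\circ\operatorname{Re}Z\circ\operatorname{Im}\zeta(h)=\tfrac12\,\xi\circ h.$$

By Lemma 2, the vector $f=2(\hat y^++\hat y^-)$ satisfies $\mathbb E\|\xi\circ h-f\|\le20\epsilon$. Both $f$ and $\xi$ are functions of $M$, so Jensen's inequality gives $\mathbb E\|\xi\circ\mathbb E[h\mid M]-f\|\le20\epsilon$. The third condition follows by the triangle inequality.

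*The information.* Compare the law of $M$ given $h$ with the law it would have for $h=0$. The two runs contribute equally, since $Z$ and $\bar Z$ have the same law. By part 2 of Lemma 2,

$$I(h;M)\le2\,\mathbb E\,\mathrm{KL}\big(P_{y(Z\circ\zeta(h))}\,\|\,P_{y(Z)}\big)\le\frac23\,\mathbb E\sum_{e\in E}p_e\big(y(Z\circ\zeta(h))\big)\,|Z_e|^2\,|1-\zeta(h_e)|^2.$$

Taking $h=h^j$ and summing with weights $\alpha_j$ turns the expectation over $h$ into an integral against $\mu$. For $u\in\Pi$, let $Z^{(u)}$ be the product defining $Z$ with the factor of $u$ omitted, so that $Z^{(u)}\circ\zeta(u)=Z$. The Mecke formula, applied conditionally on $\Pi'$, gives

$$\sum_j\alpha_jJ(h^j)\le\frac23\,\mathbb E\sum_{e\in E}p_e(y(Z))\sum_{u\in\Pi}|Z_e^{(u)}|^2\,|1-\zeta(u_e)|^2.\tag{5}$$

The query probabilities no longer depend on which point is the signal. By Eq. (4), the inner sum is at most

$$\sum_{u\in\Pi}\big(1-|\zeta(u_e)|^2\big)\prod_{u'\in\Pi\setminus u}|\zeta(u'_e)|^2.$$

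This is the probability that exactly one of a family of independent events occurs, so it is at most 1. Since $\sum_ep_e(y(Z))\le b$, the right side of Eq. (5) is at most $2b/3$. □

**Lemma 4.** *There is a strictly positive probability vector $w$ on $E$, with $w_e\ge p_e(0)/(8b)$, such that every signal $h$ has an encoding with*

$$I(h;M)\le rb\,\mathbb E|h|_w^2.$$

*In the transitive case, $w$ can be taken uniform.*

*Proof.* By Lemma 3, $J$ is finite. For a signal $h$, let $W(h)$ be the set of probability vectors $w$ satisfying $J(h)\le\frac23rb\,\mathbb E|h|_w^2$. It is compact and convex. For finitely many signals, Lemma 3 says that

$$\max_\alpha\min_w\sum_j\alpha_j\Big(J(h^j)-\tfrac23rb\,\mathbb E|h^j|_w^2\Big)\le0,$$

where $\alpha$ and $w$ range over probability vectors. By the minimax theorem, the sets $W(h^j)$ have a common point. By compactness, some $w^*$ belongs to $W(h)$ for every signal $h$.

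Give entry $e\in E$ the mass $\frac34w_e^*+p_e(0)/(8b)$, and spread the remaining mass, which is at least $1/8$, uniformly. The resulting $w$ satisfies $J(h)\le\frac89rb\,\mathbb E|h|_w^2$. If $h$ is not almost surely zero, this is strictly below the required bound, so a suitable encoding exists. If $h=0$, take $M$ constant.

In the transitive case, $J$ is invariant under the group, and hence so is the convex set $\bigcap_hW(h)$. Averaging over the group, we may take $w^*$ uniform. Also $p_e(0)=\pi_e$ is constant in $e$, so $w$ is uniform. □

**Lemma 5.** *Let $w$ be as in Lemma 4, and let $K=\max\{1,\sqrt{16rb^{1+1/r}/B}\}$. Every tame signal $h$ satisfies $\mathbb E\|h\|\le600Kr\epsilon$.*

*Proof.* We first show that for every tame $h$ there is a tame $h'$ with

$$\mathbb E\|h\|\le\exp(1/r)\big(\mathbb E\|h'\|+40K\epsilon\big),\qquad\mathbb E|h'|_w^2\le b^{-1/r}\,\mathbb E|h|_w^2.\tag{6}$$

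Take the encoding $(M,\xi)$ that Lemma 4 provides for the signal $h/K$. Let $\bar h=\mathbb E[h\mid M]$ and $h'=\xi\circ\bar h$, which is again a signal.

By Eq. (3), we have $\mathbb E[\xi\circ h\mid h]=\exp(-1/r)h$ and $\mathbb E\|\xi\circ h-h'\|\le40K\epsilon$. Jensen's inequality gives the first part of Eq. (6).

To see that $h'$ is tame, use Jensen's inequality given $M$, and then Eq. (2) given $\xi$, which is independent of $h$:

$$\mathbb E\exp(B\langle\theta,h'\rangle_w)\le\mathbb E\exp(B\langle\theta\circ\xi,h\rangle_w)\le\mathbb E\exp(4B|\theta\circ\xi|_w^2)\le\exp(4B|\theta|_w^2).$$

For the second part of Eq. (6), fix a value of $M$ and apply the Donsker–Varadhan inequality to the function $B\langle\theta,\cdot\rangle_w$ with $\theta=\bar h/8$. By Eq. (2),

$$\mathrm{KL}(P_{h|M}\|P_h)\ge\frac B8|\bar h|_w^2-\frac{4B}{64}|\bar h|_w^2=\frac B{16}|\bar h|_w^2.$$

Averaging over $M$,

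$$\mathbb E|h'|_w^2\le\mathbb E|\bar h|_w^2\le\frac{16}B\,I(h;M)\le\frac{16rb}{BK^2}\,\mathbb E|h|_w^2\le b^{-1/r}\,\mathbb E|h|_w^2.$$

Now apply Eq. (6) $r$ times. Since $|h|_w\le1$, we reach a signal $h^*$ with $\mathbb E|h^*|_w^2\le1/b$ and

$$\mathbb E\|h\|\le3\big(\mathbb E\|h^*\|+40Kr\epsilon\big).$$

Part 3 of Lemma 2, together with $p_e(0)\le8bw_e$, gives $\mathbb E\|h^*\|\le40\epsilon(1+\sqrt8)\le160\epsilon$. The lemma follows. □

*Proof of Thm. 1.* Run Algorithm 1 with the set $H$ defined above and the vector $w$ of Lemma 4. It makes at most $2b+B$ queries. By Lemmas 1 and 5, its error is at most

$$2400Kr\epsilon\le9600\,r\max\Big\{1,\sqrt{rb^{1+1/r}/B}\Big\}\,\epsilon.$$

Now let $\epsilon$ decrease to $\mathrm{ad}(b)$.

In the transitive case, $H$ is empty and $w$ is uniform. The $B$ independent draws can then be simulated from a uniform sample without replacement, listed in random order. After $j$ distinct entries have been used, repeat a uniformly chosen one of them with probability $j/m$, and otherwise take the next entry of the sample. □

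### 3.2 Adaptive Algorithm

One might suspect that the factor $r$ in Thm. 1 comes only from the iteration in Lemma 5. We now show that it cannot be avoided. The seminorm we construct adds up errors over $r$ levels. A non-adaptive algorithm can be made to err on all levels at once, while a second round of queries confines the error to a single level.

Let $r\ge2$, $R\ge1$ and $b\ge(32Rr^5)^{3r}$ be integers. Choose a power of two $k\in[16Rr^5,32Rr^5)$, let $s=k^r$, and let $d$ be a multiple of $s$ in $[2Rb,4Rb]$. The assumption on $b$ gives

$$4r^7s^2\le b.\tag{7}$$

The input has $r$ *levels*. Each level has $d$ *cells*, and each cell $c$ holds a vector $x_c\in[-1,1]^s$. Let $\chi_u\in\{\pm1\}^s$ be the rows of a Hadamard matrix, indexed by the words $u\in[k]^r$. Split the cells of level $\ell$ into $k^{\ell-1}$ equal groups, indexed by the words of length $\ell-1$. Let $G(\ell,u)$ be the group indexed by the first $\ell-1$ letters of $u$. Define

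$$f_{c,u}(x)=\frac{\langle\chi_u,x_c\rangle}s,\qquad N_{\ell,u}(x)=\Big(\operatorname*{avg}_{c\in G(\ell,u)}f_{c,u}(x)^2\Big)^{1/2},\qquad\|x\|=\max_u\sum_{\ell=1}^rN_{\ell,u}(x).$$

For $x\in Q$, Parseval's identity gives $\sum_uf_{c,u}(x)^2\le1$. Hence

$$N_{\ell,u}(x)\le1,\qquad\sum_uN_{\ell,u}(x)^2\le k^{\ell-1}.\tag{8}$$

The algorithm exploits the fact that estimating the single number $N_{\ell,u}(x)$ is much cheaper than learning all the coefficients that make it up.

> **Algorithm 2** Two-Round Algorithm
>
> *Round 1.* For each pair $(\ell,u)$, average $r^6s$ independent copies of $\chi_u(j)x_c(j)\chi_u(j')x_c(j')$, where $c\in G(\ell,u)$ and $j,j'\in[s]$ are independent and uniform. Call the pair *active* if the average is at least $2/r^2$. Call it *selected* if $(\ell',u)$ is active for some $\ell'<\ell$.
>
> *Round 2.* For each selected $(\ell,u)$ and each $c\in G(\ell,u)$, let $\hat f_{c,u}$ be the average of $\chi_u(j)x_c(j)$ over $r^2$ independent uniform $j$. For unselected pairs, let $\hat f_{c,u}=0$. If this round would need more than $b/2$ queries, return 0 instead.
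>
> *Output.* Return $y\in Q$ minimizing
> $$\Delta(y)=\max_u\sum_\ell\Big(\operatorname*{avg}_{c\in G(\ell,u)}\big(f_{c,u}(y)-\hat f_{c,u}\big)^2\Big)^{1/2}.$$

**Theorem 2.** *For all integers $r\ge2$, $R\ge1$ and $b\ge(32Rr^5)^{3r}$, the seminorm above satisfies*

$$\mathrm{ad}(b)\le10\qquad\text{and}\qquad\mathrm{non}(Rb)\ge r/2.$$

*Proof.* We start with Algorithm 2. Round 1 makes at most $2r^7s^2\le b/2$ queries, so the budget is respected. Each average in that round has mean $N_{\ell,u}(x)^2$ and variance at most $1/(r^6s)$. By Chebyshev's inequality and a union bound over the $rs$ pairs, with probability at least $1-1/r$ all the averages are within $1/r^2$ of their means. Condition on such an outcome of Round 1.

Inactive pairs then have $N_{\ell,u}(x)\le\sqrt3/r$, and active pairs have $N_{\ell,u}(x)\ge1/r$. By Eq. (8), level $\ell$ has at most $r^2k^{\ell-1}$ active pairs. Summing over the earlier levels, it has at most $2r^2k^{\ell-2}$ selected pairs. The cost of Round 2 is therefore at most

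$$\sum_\ell 2r^2k^{\ell-2}\cdot\frac d{k^{\ell-1}}\cdot r^2=\frac{2r^5d}k\le\frac b2,$$

and the round is carried out.

For a selected pair, the squared errors $(\hat f_{c,u}-f_{c,u}(x))^2$ are independent, lie in $[0,4]$, and have mean at most $1/r^2$. By Eq. (7), there are at least $d/s\ge8r^7s$ of them. By Chebyshev's inequality, their average exceeds $2/r^2$ with probability at most $4r^4/(8r^7s)\le1/(r^2s)$. So with probability at least $1-1/r$, this happens for no selected pair.

In that case, fix $u$. At most one pair $(\ell,u)$ is active and unselected, namely the first active one. It contributes at most 1 to the sum defining $\Delta(x)$, and every other level contributes at most $\sqrt3/r$. Thus $\Delta(x)\le3$, and the output satisfies $\|y-x\|\le\Delta(y)+\Delta(x)\le6$. On the remaining event, of probability at most $2/r$, the error is at most $2r$. The expected error is at most 10.

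Now take a non-adaptive algorithm with at most $Rb\le d/2$ queries. Draw $u$ uniformly. Put $x_c=\sigma_c\chi_u$ for $c\in\bigcup_\ell G(\ell,u)$, with independent signs $\sigma_c$, and put $x_c=0$ elsewhere. At each level, at least half of the cells receive no query. The queries are independent of $u$, so the expected fraction of such cells in $G(\ell,u)$ is at least $1/2$.

Given $u$ and the algorithm's randomness, the sign of an unqueried cell is independent of the output $\hat x$. So for such a cell, $|f_{c,u}(\hat x)-\sigma_c|$ has conditional expectation at least 1. Since a root mean square is at least the mean absolute value, $\mathbb EN_{\ell,u}(\hat x-x)\ge1/2$ for every $\ell$. Hence $\mathbb E\|\hat x-x\|\ge r/2$. □

Together, the two theorems determine the value of adaptivity. Let $\Gamma(b,R)$ be the least number such that $\mathrm{non}(Rb)\le\Gamma(b,R)\,\mathrm{ad}(b)$ for all seminorms in all dimensions.

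**Corollary 1.** *For integers $b\ge4$ and $\log^2b\le R\le b$,*

$$\Gamma(b,R)=\Theta\Big(\frac{\log b}{\log R}\Big).$$

*Proof.* Note that $R\ge4$. For the upper bound, apply Thm. 1 with $B=(R-2)b$ and $r=\lceil2\log b/\log R\rceil$. Then $b^{1/r}\le\sqrt R$ and $r\le3\log b/\log R\le\frac32\sqrt R$, so $rb^{1+1/r}/B\le3$.

For the lower bound, let $r=\lfloor\log b/(18\log R)\rfloor$. Then $r\le\sqrt R$, so $32Rr^5\le R^6$ and $(32Rr^5)^{3r}\le b$. If $r\ge2$, Thm. 2 gives $\Gamma\ge r/20$. Otherwise $\log b/\log R<36$, and it suffices to show $\Gamma\ge1$. For the maximum norm with $m>Rb$, both errors equal 1, since a random sign vector always has an unqueried entry. □

## 4 Consequences for Spectral Clustering

The analysis in [19] is strongest for well-clustered data, where the eigengap $\lambda_3-\lambda_2$ of the Laplacian is of order $n$. Uniform sampling remains competitive even with adaptive algorithms that only have to work on such data.

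**Corollary 2.** *Let $n\ge4$ be even, and let $N$ be any seminorm on $n\times n$ matrices which is invariant under relabeling the objects. Suppose that an adaptive algorithm with budget $b$ outputs $\hat L$ with $\mathbb EN(\hat L-L(A))\le\epsilon$ whenever $\lambda_3-\lambda_2\ge n/4$, where $\epsilon>0$. Then for every integer $r\ge1$, a uniform sample of $O(rb^{1+1/r})$ entries yields $\tilde L$ with $\mathbb EN(\tilde L-L(A))=O(r\epsilon)$ for every similarity matrix $A$.*

*Proof.* Let $A_0$ consist of two all-ones diagonal blocks of size $n/2$. Its Laplacian has eigenvalues $0,0,n/2,\dots,n/2$. Every similarity matrix $A$ satisfies $0\preceq L(A)\preceq nI$. So the Laplacian of $A'=\frac56A_0+\frac16A$ has $\lambda_2\le n/6$ and $\lambda_3\ge5n/12$, and the algorithm applies to $A'$. A query to $A'$ costs one query to $A$, and $6\hat L-5L(A_0)$ estimates $L(A)$ with error at most $6\epsilon$. Apply Thm. 1 to the transitive seminorm $N(L(\cdot))$. □

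The results also apply locally to the eigenvector. Suppose that a map, such as $A\mapsto\mathbf v_2(A)$, is within $\eta$ of an affine map on some box of similarity matrices. Applying Thm. 1 to the affine map, adaptive error $\epsilon$ on that box implies non-adaptive error $O(r(\epsilon+\eta))$ with $O(rb^{1+1/r})$ queries. The natural affine map is given by the derivative of $\mathbf v_2$, which is what the adaptive algorithm of [19] uses to rank entries. So, to first order around a known reference matrix, re-ranking the entries as answers arrive can improve the worst-case error only by logarithmic factors.

Some form of linearity is needed. Consider finding an object whose average similarity is within $0.01$ of the largest, and returning its entire row. Adaptively, $O(n\log n)$ queries suffice. Non-adaptively, $\Omega(n^2)$ are needed, as one sees by planting a random row and column at a random position of the zero matrix. Accordingly, our theorems do not bound the gain in misclustering rate on particular datasets, which is what the experiments in [19] measure.

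Three questions remain open. Algorithm 1 is efficient in queries, but its linear program may be exponentially large. At the budget ratio $R=3$, Thms. 1 and 2 only place the largest gain between $\Omega(\log b/\log\log b)$ and $O(\log^{3/2}b)$. Finally, the seminorm in Thm. 2 is not relabeling-invariant, and for invariant norms uniform sampling may be optimal up to constant factors.
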